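# Signal Preservation and the Limits of Subsampling in Deep Convolutional Representations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convolutional architectures lower the resolution of a signal by pooling and subsampling. Bietti and Mairal showed that their multilayer kernel representation loses no information in this process if no stride exceeds the patch size of its layer. We determine how far this condition can be relaxed in their discrete one-dimensional model, for patches of size $p\ge3$, any depth and any Gaussian pooling scales. With the exponential or inverse polynomial kernel, the representation is injective if the first stride is smaller than $p^2/2$, and is not injective if it is larger. With the arc-cosine kernel, it is injective exactly when the first stride is at most $p$. In both cases, all later strides may be arbitrary. The two counterexamples extend, respectively, to every positively homogeneous layer and to bias-free ReLU layers of any width. The positive results rest on a new uncertainty principle: a nonzero square-summable sequence and its Gaussian convolution together have at least one degree of freedom per sample.

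## 1 Introduction

Subsampling makes deep convolutional networks economical, but it is also the step at which information is most easily lost. Bietti and Mairal (2019) study this issue for the representation underlying convolutional kernel networks (Mairal, 2016). Each layer extracts patches, maps them to a reproducing kernel Hilbert space (RKHS), pools with a Gaussian filter, and subsamples. Signal preservation is one of the main properties they establish, next to invariance and stability: their Lemma 3 inverts a layer whose stride is at most its patch size. This condition also drives their account of depth. Small patches allow only small strides, so many layers are needed to reach a coarse resolution.

Their proof uses only the linear functions in the RKHS. Each retained sample is, however, an infinite-dimensional vector, and counting dimensions suggests no limit on the stride at all. In this paper, we show that there is a limit and we locate it. It can be quadratic in the patch size, it depends on the kernel, and it constrains only the first layer.

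### 1.1 Summary of Main Results

Consider $n$ layers with patches of size $p\ge3$ and strides $s_1,\dots,s_n$.

**Subsampling thresholds.** Theorem 6 treats the three non-polynomial kernels listed by Bietti and Mairal. For all depths, all pooling scales and all $s_2,\dots,s_n$, the following holds.

| Kernel | Injective | Not injective |
|---|---|---|
| exponential, inverse polynomial | $s_1<p^2/2$ | $s_1>p^2/2$ |
| arc-cosine | $s_1\le p$ | $s_1>p$ |

This is a complete answer for odd $p$. For $p=3,5,7$, the largest admissible first strides in the first row are $4,12,24$. For even $p$, the single value $s_1=p^2/2$ in that row remains undecided.

**Origin of the quadratic threshold.** A homogeneous kernel mapping acts linearly on positive spikes that are $p$ samples apart. Two such spike trains have $2/p$ free amplitudes per sample, while equality of their representations imposes $p/s_1$ equations per sample. The main difficulty is to show that no other pair of signals does better, even with the help of later layers. We do this with an uncertainty principle (Theorem 5).

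**Consequences.**

- Two layers with patches of size 3 preserve the signal at any total subsampling factor. Lipschitz recovery, in contrast, requires $s_1\cdots s_n\le p^n$.
- For one layer, the threshold remains of order $p^2$ with finite signals and finitely many output samples.
- The counterexamples hold in every dimension.

### 1.2 Related Work

To our knowledge, the condition of Bietti and Mairal (2019) is the best previous guarantee of injectivity for this representation, and no converse was known. Bietti (2022) describes the RKHS of related kernels in terms of their pooling operators. Yarotsky (2022) proves universality of convolutional networks with downsampling, again with strides limited by the filter size. Bruna et al. (2014) and Puthawala et al. (2022) study invertibility of finite pooling and ReLU layers.

Averages of non-linear features can determine a measure (Sriperumbudur et al., 2011), and Amir et al. (2023) show that analytic and piecewise linear activations differ in this respect. Our first step is of this kind. It yields only a weighted measure on patch directions, in which positions and amplitudes are still mixed.

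The zeros of sums of Gaussian translates are governed by the density of the translates (Gröchenig et al., 2018; Romero et al., 2023). Ulanovskii and Zlotnikov (2024) treat irregular translates of related generators. Lemmas 1 and A.2 are variants of this known principle, which we prove in the form we need. Theorem 5 goes further by replacing sparsity with arbitrary finite unions of subspaces, both before and after convolution. We borrow the term *rate of innovation* from Vetterli et al. (2002). The proof uses Beurling's method of weak limits of translates, and a sliding-parabola argument in the spirit of Savin (2007). The periodicity argument for finite signals follows Robson (1989).

### 1.3 Notation and Basic Mathematical Tools

Hilbert spaces are real and sequences are indexed by $\mathbb Z$. The *window* of length $R$ of a sequence $y$ at $m$ is $(y[m],\dots,y[m+R-1])$. For a Gaussian $h(t)=e^{-at^2}$ with $a>0$, we write
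$$(h*v)(t)=\sum_{m\in\mathbb Z}h(t-m)\,v[m],\qquad t\in\mathbb R,$$
and we view $h*v$ as a sequence by restricting it to $\mathbb Z$. The lower density of a discrete set $Z\subset\mathbb R$ is
$$D(Z)=\liminf_{N\to\infty}\frac{\#(Z\cap[-N,N])}{2N}.$$
All lines pass through the origin. Appendix A collects tools on Gaussian sums.

### 1.4 Organization of the Paper

- Section 2 recalls the representation.
- Section 3 constructs distinct signals with the same representation.
- Section 4 proves the matching recovery results and discusses their scope.
- Section 5 lists what remains open. The longer proofs are in the appendices.

## 2 The Subsampled Multilayer Kernel

We use the discrete model of Bietti and Mairal (2019, Section 2.1). The input is $x_0\in\ell^2(\mathbb Z,\mathcal H_0)$, where $\mathcal H_0\ne\{0\}$. Layer $k$ has a patch size $p_k\ge1$, a stride $s_k\ge1$ and an untruncated Gaussian filter $h_k(t)=e^{-a_kt^2}$ with $a_k>0$.

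**Patch extraction and kernel mapping.** The patch $P_kx_{k-1}[m]$ is the window of length $p_k$ of $x_{k-1}$ at $m$. Patches are compared with the kernel $\|z\|\|z'\|\,\kappa\big(\langle z,z'\rangle/\|z\|\|z'\|\big)$, where
$$\kappa(t)=\sum_{j\ge0}b_jt^j,\qquad b_j\ge0,\qquad\kappa(1)=1,\qquad\kappa'(1)<\infty.$$
Up to an isometry, its kernel mapping is
$$\varphi(z)=\big(\sqrt{b_j}\,\|z\|^{1-j}z^{\otimes j}\big)_{j\ge0},\qquad\varphi(0)=0.\tag{1}$$
This map preserves norms. It is also positively homogeneous: $\varphi(tz)=t\varphi(z)$ for $t\ge0$.

**Pooling and subsampling.** The feature maps and the final representation are
$$x_k[i]=\sum_{m\in\mathbb Z}h_k(is_k-m)\,\varphi(P_kx_{k-1}[m]),\qquad\Phi_n(x_0)=x_n.\tag{2}$$
We omit normalizing constants, which by homogeneity only rescale $\Phi_n$.

**Two types of kernels.** We assume that $b_0,b_1>0$ and that $b_j>0$ for infinitely many even $j$.

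- The kernel is *full* if, in addition, $b_j>0$ for infinitely many odd $j$. Examples are the exponential kernels $e^{\alpha(t-1)}$, $\alpha>0$, and the inverse polynomial kernel $1/(2-t)$.
- The kernel is of *rectifier type* if $b_j=0$ for all odd $j\ge3$. The arc-cosine kernel $t/2+(\sqrt{1-t^2}+t\arcsin t)/\pi$ is an example.

## 3 Signals with Identical Representations

Our examples already coincide after one layer, so we drop the index $1$ from $p$, $s$ and $h$. They come from the following lemma, proved in Appendix B.1.

**Lemma 1 (Alternating sequences with prescribed zeros).** *Let $\Lambda,\Gamma\subset\mathbb Z$ be nonempty periodic sets with $D(\Lambda)>D(\Gamma)$. There is a nonzero real sequence $u$ with Gaussian decay such that $h*u$ vanishes on $\Gamma$. It is supported in a translate of $\Lambda$, and its values at consecutive points of this translate are alternately $\ge0$ and $\le0$.*

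In the next statement, a *patch map* is any Hilbert-valued map with $\|\varphi(z)\|=O(\|z\|)$, used in place of (1) in the first layer.

**Theorem 2 (Loss of information).** *Let $p\ge2$.*

*(a) If $s>p^2/2$, there are two nonzero signals with disjoint supports that have the same first feature map for every positively homogeneous patch map.*

*(b) If $s>p$, there is a signal $x\ne0$ such that $x$ and $-x$ have the same first feature map for every patch map for which $\varphi(z)-\varphi(-z)$ is linear in $z$.*

**Proof.** Fix a unit vector $g\in\mathcal H_0$. For $0\le j<p$, let $g_j$ be the patch with $g$ in slot $j$ and zeros elsewhere. Let $\Gamma=s\mathbb Z+\{0,\dots,p-1\}$, which has density $p/s$.

(a) Apply Lemma 1 with $\Lambda=p\mathbb Z\cup(p\mathbb Z+1)$, whose density is $2/p>p/s$. The positive and negative parts $u_+,u_-$ of $u$ are each supported in one residue class modulo $p$. Both are nonzero, because $h*u$ has zeros. A patch of $u_\pm g$ has at most one nonzero entry, so by homogeneity the first feature map of $u_\pm g$ at $i$ is
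$$\sum_{j=0}^{p-1}(h*u_\pm)(is+j)\,\varphi(g_j).$$
The two maps agree since $h*u$ vanishes on $\Gamma$.

(b) Apply Lemma 1 with $\Lambda=\mathbb Z$, and take $x=ug$. The two feature maps differ at $i$ by $\sum_j(h*u)(is+j)\,(\varphi(g_j)-\varphi(-g_j))$, which is zero. ∎

Part (b) covers kernels of rectifier type. It also covers bias-free ReLU layers of any width, since $\mathrm{relu}(t)-\mathrm{relu}(-t)=t$. In both parts, no later layer or prediction function can separate the two signals.

## 4 Signal Preservation Beyond the Patch Size

We now show that the thresholds of Theorem 2 are sharp. If two inputs have the same representation, their difference has few degrees of freedom, both before and after the first pooling. An uncertainty principle then forces the difference to vanish.

### 4.1 Patch Directions and Degrees of Freedom

A *direction* is an open half-line from the origin if the kernel is full, and a line with the origin removed if it is of rectifier type. Fix two inputs and a layer $k$, and write $z_m=P_kx_{k-1}[m]$ and $z'_m=P_kx'_{k-1}[m]$. For each direction $\ell$, define the bounded sequence
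$$w_\ell[m]=\|z_m\|\,\mathbf 1\{z_m\in\ell\}-\|z'_m\|\,\mathbf 1\{z'_m\in\ell\}.$$
We call $\ell$ *active* at layer $k$ if $w_\ell\ne0$.

**Lemma 3 (Finitely many active directions).** *For each direction $\ell$, there is a linear form $F_\ell$ on the span of the vectors $x_k[i]-x'_k[i]$ such that*
$$F_\ell(x_k[i]-x'_k[i])=(h_k*w_\ell)(is_k)\quad\text{for all }i.\tag{3}$$
*If the vectors $x_k[i]-x'_k[i]$ with $i\in Z$ span a finite-dimensional space for some $Z\subset\mathbb Z$ with $D(Z)>0$, then only finitely many directions are active at layer $k$.*

For a sequence $y$, let $\dim_R(y)$ be the least $K$ such that all its windows of length $R$ lie in a finite union of linear subspaces of dimension at most $K$. This quantity is subadditive in $R$, so we may define the *rate of innovation*
$$\delta(y)=\lim_{R\to\infty}\frac{\dim_R(y)}{R}\in[0,\infty].$$
We have $\delta(y-y')\le\delta(y)+\delta(y')$, and applying a fixed linear map to every entry does not increase $\delta$.

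**Lemma 4 (Counting degrees of freedom).** *Let $p\ge2$ and let $y,y'$ be two Hilbert-valued sequences. Suppose that a finite union of lines contains the windows of length $p$ of both sequences, at every position where these two windows differ. Then $\delta(y-y')\le2/p$. If moreover $y$ and $y'$ vanish nowhere, then $\delta(y-y')\le1/(2p-1)$.*

Both lemmas are proved in Appendix B.

### 4.2 An Uncertainty Principle for Gaussian Pooling

**Theorem 5 (Uncertainty principle).** *For every Gaussian $h$ and every nonzero $u\in\ell^2(\mathbb Z,\mathbb R)$,*
$$\delta(u)+\delta(h*u)\ge1.$$

Equality holds for a unit impulse. Some assumption on $u$ is needed, since both terms vanish for a periodic sequence. The theorem does not follow from counting equations: the subspaces may be tuned to $h$, and may succeed one another aperiodically. The proof, in Appendix C, multiplies sequences by steep exponentials. In the limit, this turns membership in a subspace into sparsity, to which total positivity of the Gaussian applies.

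### 4.3 The Subsampling Threshold

Combining these results gives our main theorem.

**Theorem 6 (Subsampling threshold).** *Let $n\ge1$ and $p=p_1\ge3$, and assume $p_2\ge p$ if $n\ge2$. The other patch sizes, the pooling scales and the strides $s_2,\dots,s_n$ are arbitrary.*

*(a) For a full kernel, $\Phi_n$ is injective on $\ell^2(\mathbb Z,\mathcal H_0)$ if $s_1<p^2/2$, and is not injective if $s_1>p^2/2$.*

*(b) For a kernel of rectifier type, $\Phi_n$ is injective if and only if $s_1\le p$.*

**Proof.** The negative statements follow from Theorem 2. Write $s=s_1$, and assume $s<p^2/2$ in case (a) and $s\le p$ in case (b). Suppose that $x_0\ne x'_0$ but $x_n=x'_n$.

For a nonzero input and $k\ge1$, the coordinate $j=0$ of every $x_k[i]$ is positive, by (1) and (2). Hence both inputs are nonzero, and $x_k,x'_k$ vanish nowhere for $k\ge1$.

*Descent through the layers.* Suppose that $x_k-x'_k$ takes values in a finite-dimensional space, as it does for $k=n$. By Lemma 3, finitely many directions are active at layer $k$.

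Consider a position with $z_m\ne z'_m$. If one of these patches lies in an inactive direction, then the other has the same direction and the same norm. For a full kernel this is impossible. For a kernel of rectifier type it means $z'_m=-z_m$, which positivity excludes when $k\ge2$. So if the kernel is full or $k\ge2$, the pair $(x_{k-1},x'_{k-1})$ satisfies the hypothesis on lines in Lemma 4, with windows of length $p_k$. In particular, $x_{k-1}-x'_{k-1}$ takes values in a finite-dimensional space.

By downward induction and Lemma 4,
$$\delta(x_1-x'_1)\le\frac1{2p-1},\tag{4}$$
which is trivial when $n=1$. For a full kernel, the induction goes one step further and gives
$$\delta(x_0-x'_0)\le\frac2p.\tag{5}$$

*Inequality (5) in case (b).* Since $s\le p$, Lemma 3 of Bietti and Mairal (2019) gives $x_1\ne x'_1$. Let $k\ge2$ be the first layer with $x_k=x'_k$. Some direction $\ell$ is active at layer $k$, and $h_k*w_\ell$ vanishes on $s_k\mathbb Z$ by (3). By Lemma A.2(a), the support $Z$ of $w_\ell$ has positive lower density.

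For $m\in Z$ the patches $z_m,z'_m$ differ, so they lie in finitely many lines. Thus the vectors $x_{k-1}[m]$, $m\in Z$, span a finite-dimensional space. Apply Lemma 3 at layer $k-1$ to the inputs $x_0$ and $0$. It shows that *all* patches of $x_{k-2}$ lie in finitely many lines, so $x_{k-2}$ takes values in a finite-dimensional space. Repeating this with $Z=\mathbb Z$, we find that all patches of $x_0$ lie in finitely many lines. The same holds for $x'_0$, and Lemma 4 gives (5).

*Conclusion.* Choose $g\in\mathcal H_0$ such that $u=\langle g,x_0-x'_0\rangle$ is nonzero. Since $b_1>0$, the values $(h_1*u)(is+j)$ for $0\le j<p$ are fixed linear functions of $x_1[i]-x'_1[i]$. Each block $\{is,\dots,is+s-1\}$ contains $(s-p)_+$ further positions. Theorem 5, (4) and (5) therefore give
$$1\le\delta(u)+\delta(h_1*u)\le\frac2p+\frac{(s-p)_+}{s}+\frac1{s(2p-1)}.$$
If $s\le p$, the right side is at most $2/3+1/5<1$. If $s>p$, the inequality reads $2s\ge p^2-p/(2p-1)>p^2-1$, so $2s\ge p^2$. Both cases are contradictions. ∎

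### 4.4 Discussion of the Threshold (Theorem 6)

The three propositions below are proved in Appendix D.

**Role of depth.** With a full kernel, a single layer of stride $S$ needs patches of size about $\sqrt{2S}$. Two layers with patches of size 3 and strides $1$ and $S$ already suffice, for every $S$. Exact preservation therefore does not require the logarithmic depth suggested by Bietti and Mairal (2019, Section 3.2). Lipschitz recovery does.

**Proposition 7 (Lipschitz recovery).** *If $\|\Phi_n(x)-\Phi_n(x')\|\ge c\|x-x'\|$ for some $c>0$ and all $x,x'$, then $s_1\cdots s_n\le p_1\cdots p_n$.*

When $s_k\le p_k$ for all $k$, their deconvolution is a bounded linear map, so such a $c$ exists. Their total subsampling factor is thus optimal for Lipschitz recovery.

**Finite signals.** The quadratic order does not depend on having infinitely many samples.

**Proposition 8 (Finitely many samples).** *Consider one layer with a full kernel and $p\ge6$, and let $M\ge1$. Restrict the inputs to signals supported in $\{0,\dots,Ms-1\}$. The samples $x_1[0],\dots,x_1[M-1]$ determine every such input if $s\le(p-1)^2/16$, and fail to do so if $s>p^2/2$.*

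**Images.** On $\mathbb Z^d$, we use cubic patches of side $p\ge3$, an isotropic Gaussian and one stride per axis.

**Proposition 9 (Higher dimensions).** *Theorem 2 holds on $\mathbb Z^d$ as soon as one stride exceeds the stated threshold. A layer with a full kernel is injective if one stride is smaller than $p^2/2$ and all the others are at most $p$.*

## 5 Discussion and Concluding Remarks

The condition of Bietti and Mairal can be dropped at every layer but the first. At the first layer, it is sharp for the arc-cosine kernel and can be relaxed to $s_1<p^2/2$ for the exponential and inverse polynomial kernels. No positively homogeneous layer can go beyond $p^2/2$.

Our positive results concern exact recovery with the exact kernel and untruncated Gaussian pooling. They give no modulus of continuity for the inverse, and Proposition 7 shows that at large strides the inverse is not Lipschitz. We have not decided the case $s_1=p^2/2$ for even $p$. We also do not know whether the quadratic threshold holds on all axes of an image simultaneously, or what replaces it for polynomial kernels of high degree.

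## Appendix A. Useful Mathematical Tools

**Exponential tilting.** Let $v[\mu]\ne0$ and $\lambda\in\mathbb R$, and set
$$w[k]=e^{-\lambda k}\,\frac{v[\mu+k]}{v[\mu]},\qquad\nu=\mu-\frac{\lambda}{2a}.\tag{6}$$
Completing the square gives
$$(h*v)(\nu+y)=v[\mu]\,e^{\lambda y-\lambda^2/(4a)}\,(h*w)(y).\tag{7}$$

**Total positivity.** We need a quantitative form of this classical property of the Gaussian.

**Lemma A.1 (Determinant bounds).** *Let $m_1<\dots<m_K$ be integers, and let $\gamma_1<\dots<\gamma_K$ be reals with integer differences. With $c=\prod_{k\ge1}(1-e^{-2ak})>0$,*
$$c^K\le\frac{\det(e^{2a\gamma_im_j})_{i,j}}{\exp\big(2a\sum_i\gamma_im_i\big)}\le K!\,.$$

**Proof.** The upper bound follows from the rearrangement inequality. The ratio is unchanged when all $\gamma_i$ are translated, so we may assume that they are nonnegative integers. Put $z_j=e^{2am_j}$. The determinant equals $\prod_{i<j}(z_j-z_i)$ times a Schur polynomial. This polynomial has nonnegative integer coefficients and contains the monomial $\prod_jz_j^{\gamma_j-j+1}$ (Macdonald, 1995, Chapter I). Finally, $\prod_{i<j}(z_j-z_i)\ge c^K\prod_jz_j^{j-1}$. ∎

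**Lemma A.2 (Zeros force a large support).** *Let $w\ne0$ be a real sequence such that $h*w$ vanishes on a set $\Gamma\subset\mathbb Z+t_0$, where $t_0\in\mathbb R$.*

*(a) If $w$ is bounded, then $D(\operatorname{supp}w)\ge D(\Gamma)/3$.*

*(b) Suppose that $w[0]\ne0$ and $|w[m]|\le e^{\beta m^2}$ for all $m$, with $0\le\beta<a$. Suppose also that any $R$ consecutive integers contain at most $K$ points of $\operatorname{supp}w$, and any $R$ consecutive points of $\mathbb Z+t_0$ contain at least $L\ge1$ points of $\Gamma$. Then $K/L+\beta/a\ge1$.*

**Proof.** In (a), translate so that $w[0]\ne0$. List the support in $[-N,N]$ as $m_{-I}<\dots<m_0=0<\dots<m_J$, and take points $\gamma_{-I}<\dots<\gamma_J$ of $\Gamma$, to be specified below.

By Lemma A.1, some linear combination $f$ of the functions $e^{2a\gamma_it}$ equals $1$ at $0$ and vanishes at the other $m_i$. For $\gamma\in\Gamma$ we have $\sum_mw[m]e^{-am^2}e^{2a\gamma m}=0$. Hence
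$$|w[0]|\le\sum_{|m|>N}|w[m]|\,e^{-am^2}|f(m)|.\tag{8}$$
By Cramer's rule, $f(m)$ is a ratio of two determinants, with the node $0$ replaced by $m$ in the numerator. For $m>N$, set $m_{J+1}=m$. Sorting the nodes and applying Lemma A.1 gives
$$\log|f(m)|\le2a\sum_{i=0}^{J}|\gamma_i|\,(m_{i+1}-m_i)+O(N\log N).\tag{9}$$
The symmetric bound holds for $m<-N$.

(a) If the claim fails, there are arbitrarily large $N$ for which all $\gamma_i$ can be chosen in $[-N/3,N/3]$. Then (9) gives $\log|f(m)|\le\frac23am^2+O(|m|\log|m|)$. The right side of (8) tends to zero, a contradiction.

(b) Choose consecutive points of $\Gamma$ with $|\gamma_i|\le(R/L)|i|+O(1)$. Since $|i|\le(K/R)|m_i|+O(1)$, we have $|\gamma_i|\le(K/L)|m_i|+O(1)$. Comparing the sum in (9) with an integral gives
$$\log|f(m)|\le a(K/L)m^2+O(|m|\log|m|).$$
If $K/L+\beta/a<1$, the right side of (8) again tends to zero. ∎

## Appendix B. Proofs Related to the Multilayer Kernel

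### B.1 Proof of Lemma 1

Enumerate $\Lambda=\{m_i\}$ and $\Gamma=\{\gamma_i\}$ in increasing order. By periodicity, $\gamma_i=\theta m_i+O(1)$, where $\theta=D(\Lambda)/D(\Gamma)>1$.

*Finite solutions.* Fix $J\ge2$ and consider the matrix $(e^{2a\gamma_lm_i})$ with rows $-J\le l<J$ and columns $-J\le i\le J$. Let $\Delta_i>0$ be its minor without column $i$. Define
$$v[m_i]=(-1)^ie^{am_i^2}\Delta_i/\Delta_0\qquad(|i|\le J),\tag{10}$$
and $v=0$ elsewhere. Expanding a determinant with a repeated row shows that $(h*v)(\gamma_l)=0$ for $-J\le l<J$.

By Lemma A.1, $\log\Delta_i=E_i+O(J\log J)$, where
$$E_i=2a\Big(\sum_{l<i}\gamma_lm_l+\sum_{l\ge i}\gamma_lm_{l+1}\Big).$$
The gaps of $\Lambda$ are bounded, so
$$E_{i+1}-E_i=-2a\gamma_i(m_{i+1}-m_i)=-a\theta(m_{i+1}^2-m_i^2)+O(1).$$
With $\beta=a(\theta-1)/2$, it follows that $\log|v[m_i]|=-2\beta m_i^2+O(J\log J)$.

*Passage to the limit.* Let $\mu$ maximize $|v[m]|e^{\beta m^2}$. The last estimate gives $\mu=O(\sqrt{J\log J})$. Let $s$ be a period of $\Gamma$, and choose $\lambda$ with $|\lambda+2\beta\mu|\le2as$ such that $\nu=\mu-\lambda/(2a)$ lies in $s\mathbb Z$. By maximality, the tilted sequence (6) satisfies
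$$w[0]=1,\qquad|w[k]|\le e^{-\beta k^2+2as|k|}.$$
Since $\nu=o(J)$, identity (7) shows that $h*w$ vanishes at any given point of $\Gamma$ once $J$ is large. Along a subsequence, the translate $\Lambda-\mu$ is constant and $w$ converges pointwise. By dominated convergence, the limit $u$ has all the stated properties. ∎

### B.2 Proof of Lemma 3

Let $e$ be a unit vector in $\ell$. Pairing coordinate $j$ of $x_k[i]$ with $e^{\otimes j}/\sqrt{b_j}$ gives
$$\sum_{m:\,z_m\ne0}h_k(is_k-m)\,\|z_m\|\,\langle e,z_m/\|z_m\|\rangle^j.$$
Let $j\to\infty$ through even indices with $b_j>0$. By dominated convergence, the limit retains exactly the patches on the line $\mathbb Re$. For a full kernel, averaging this with the limit through odd indices retains exactly the patches on the half-line $\ell$. Limits of linear forms are linear, which proves (3).

Now let the vectors with $i\in Z$ span a space of dimension $r$, and suppose that infinitely many directions are active. Each integer lies in the support of at most two sequences $w_\ell$. We can therefore choose active directions $\ell_1,\ell_2,\dots$ and integers $m_1,m_2,\dots$ such that $w_{\ell_j}[m_j]\ne0$ and $w_{\ell_j}[m_i]=0$ for $i<j$. The sequences $w_{\ell_j}$ are then linearly independent.

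Split these directions into groups of size $r+1$. In each group, a nontrivial combination of the forms $F_\ell$ vanishes on the $r$-dimensional space. The same combination $w$ of the $w_\ell$ is bounded and nonzero, and $h_k*w$ vanishes on $s_kZ$ by (3). By Lemma A.2(a), its support has lower density at least $D(Z)/(3s_k)$. There are infinitely many such supports, and each integer lies in at most two of them. This is a contradiction. ∎

### B.3 Proof of Lemma 4

Let $U=\{m:y[m]\ne y'[m]\}$. If $m\in U$ and $|i-m|<p$, then some window of length $p$ contains both $i$ and $m$, and it lies in one of the given lines. Hence there are a finite set $G$ of unit vectors and a finite set $Q\subset(0,\infty)$, closed under inversion, such that for all such $m$ and $i$:

- $y[i]/\|y[i]\|\in G$ if $y[i]\ne0$;
- $\|y[i]\|/\|y[m]\|\in Q$ if $y[i]$ and $y[m]$ are both nonzero.

The same holds for $y'$.

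In a window of length $R$, split the support of $y\mathbf 1_U$ into groups by cutting between consecutive points at distance at least $p$. There are at most $R/p+1$ groups and finitely many possible arrangements. On each group, $y$ is a multiple of one of finitely many vectors. Thus $\delta(y\mathbf 1_U)\le1/p$, and likewise for $y'$. Since $y-y'=y\mathbf 1_U-y'\mathbf 1_U$, the first claim follows.

For the second claim, split the points of $U$ in the window by cutting at distances of at least $2p-1$. Two consecutive points of a group are within distance $p-1$ of a common integer, at which neither sequence vanishes. So on a group with first point $m$, the sequences $y/\|y[m]\|$ and $y'/\|y'[m]\|$ have finitely many possible restrictions.

For every group but the first, $y[m-1]=y'[m-1]\ne0$, so $\|y'[m]\|/\|y[m]\|$ lies in the finite set $Q\cdot Q$. Each such group contributes one dimension to $y-y'$, and the first group at most two. Hence $\dim_R(y-y')\le R/(2p-1)+2$. ∎

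## Appendix C. Proof of the Uncertainty Principle

### C.1 Compactness of Tame Sequences

Let $\rho_\beta(v)=\sup_m|v[m]|e^{-\beta m^2}$. Let $\mathcal G$ be the space of real sequences with $\rho_\beta(v)<\infty$ for all $\beta>0$, with the metrizable topology defined by these norms. The maps $v\mapsto(h*v)(t)$ are continuous on $\mathcal G$. By a diagonal argument, a set that is bounded in $\rho_\beta$ for all small $\beta$ is relatively compact.

For $A\ge1$, index $i$ of a vector $y\in\mathbb R^R$ is a *left $A$-jump* if $|y_i|>A\max_{i'<i}|y_{i'}|$, where an empty maximum is $0$. Right $A$-jumps are defined in the same way with $i'>i$. On a subspace of dimension $K$, all but $K$ coordinates are linear combinations of the preceding ones, and similarly from the right. This gives the following fact.

> **(F)** For any finite family of subspaces of $\mathbb R^R$ of dimension at most $K$, there is an $A$ such that each of their vectors has at most $K$ left and at most $K$ right $A$-jumps.

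Given $(R,K,K')$, we call $v\in\mathcal G$ *$A$-tame at $m$* if its window of length $R$ at $m$ has at most $K$ $A$-jumps of each kind, and the corresponding window of $h*v$ has at most $K'$ of each kind. This property is preserved when $v$ is rescaled or $A$ is increased, and its failure is an open condition on $v$.

**Lemma C.1 (Compactness).** *Let $K+K'<R$, and let $C:\mathbb Z\to[1,\infty)$ satisfy*
$$\#\{m:|m|\le T,\ C(m)>T\}=o(T).\tag{11}$$
*Let $\mathcal T$ be the set of $v\in\mathcal G$ that are $C(m)$-tame at every $m$. For every sufficiently small $\beta>0$, there is an $M$ such that*
$$\rho_\beta(v)\le\max_{|m|\le M}|v[m]|\quad\text{for all }v\in\mathcal T.$$
*In particular, $\{v\in\mathcal T:\rho_1(v)\le1\}$ is relatively compact in $\mathcal G$.*

**Proof.** Fix $\beta>0$ with $K/(R-K')+\beta/a<1$. If no $M$ exists, there is a sequence of nonzero $v\in\mathcal T$ for which $|v[m]|e^{-\beta m^2}$ has a maximizer tending to $\pm\infty$. By reflection, we may assume that it tends to $+\infty$. We suppress the index of this sequence, and take all limits along it.

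*Step 1: a range of steep tilts.* Let $\mu(t)$ be the largest maximizer of $m\mapsto|v[m]|e^{-\beta(m-t)^2}$. It is nondecreasing in $t$.

For each fixed $v$, we have $\mu(t)<3t$ when $t$ is large. Indeed, the maximum is at least $e^{-\beta t^2-O(t)}$, while the terms with $m\ge3t$ are at most $\rho_{\beta/9}(v)e^{-3\beta t^2}$. On the other hand, $\mu(T)\ge3T$ for $T=\mu(0)/3$. By repeated doubling, we find $T\ge\mu(0)/3$ with $\mu(T)\ge3T$ and $\mu(2T)<6T$. In particular, $T\to\infty$.

For $t\in[T,2T]$, put
$$\lambda(t)=2\beta(\mu(t)-t),\qquad\nu(t)=\mu(t)-\frac{\lambda(t)}{2a}=\Big(1-\frac\beta a\Big)\mu(t)+\frac\beta a\,t.$$
Then $\lambda(t)\ge2\beta T$, and both $\mu(t)$ and $\nu(t)$ lie in $[T,6T]$.

*Step 2: choice of $t$.* Call an integer $m\in[0,7T]$ *bad* if $C(m)>7T$. By (11), there are $\varepsilon T$ bad integers, with $\varepsilon\to0$. Choose $H\to\infty$ with $1\le H\le T$ and $H^2\varepsilon\to0$. We claim that eventually some $t\in[T,2T]$ satisfies both of the following:

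1. No bad integer is within distance $H$ of $\nu(t)$.
2. Either no bad integer is within distance $H$ of $\mu(t)$, or $\mu$ is constant on $[t-H,t+H]$.

We have $\nu(t')-\nu(t)\ge(\beta/a)(t'-t)$ for $t'>t$, so the first condition fails on a set of measure at most $2H(a/\beta)\varepsilon T$. For the second, at most $(2H+1)\varepsilon T$ integers $m$ are within distance $H$ of a bad one. For each of them, $\{t:\mu(t)=m\}$ is an interval, and the condition can fail only within distance $H$ of its endpoints. The two exceptional sets thus have total measure $O(H^2\varepsilon T)=o(T)$, which proves the claim.

*Step 3: a sparse limit.* Fix such a $t$, write $\mu,\lambda,\nu$ for the values at $t$, and define $w$ by (6). Maximality gives $w[0]=1$ and $|w[k]|\le e^{\beta k^2}$. Pass to a subsequence along which $w\to w_\infty$ pointwise, the fractional part of $\nu$ tends to some $\alpha$, and the same alternative holds in condition 2. Since $\beta<a$, we have $h*w\to h*w_\infty$ locally uniformly.

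Fix an interval $I$ of $R$ integers, and let $k\in I$ satisfy $(h*w_\infty)(k-\alpha)\ne0$. By (7), for $k'<k$ in $I$,
$$\frac{|(h*v)(\lfloor\nu\rfloor+k')|}{|(h*v)(\lfloor\nu\rfloor+k)|}=O(e^{-\lambda})=o(1/T).$$
So $k$ eventually gives a left $7T$-jump of $h*v$ on the window $\lfloor\nu\rfloor+I$. By condition 1 and tameness, there are at most $K'$ such $k$. Hence $h*w_\infty$ has at least $R-K'$ zeros among any $R$ consecutive points of $\mathbb Z-\alpha$.

Suppose that the first alternative of condition 2 holds. The same argument, with (6) in place of (7), shows that $w_\infty$ has at most $K$ nonzero entries in every window of length $R$. This contradicts Lemma A.2(b), by the choice of $\beta$.

Suppose that the second alternative holds. Maximality at $t\pm H$ gives $|w[k]|\le e^{\beta k^2-2\beta H|k|}$. Then $w_\infty$ is the unit impulse, and $h*w_\infty=h$ has no zeros. This is again a contradiction. ∎

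### C.2 Proof of Theorem 5

Suppose that $\delta(u)+\delta(h*u)<1$. Choose $R$ such that $K=\dim_R(u)$ and $K'=\dim_R(h*u)$ satisfy $K+K'<R$. Take finite families of subspaces of dimensions at most $K$ and $K'$ that cover the windows of $u$ and of $h*u$, respectively. Let $\mathcal A$ be the finite set of pairs formed from these two families.

For a *pattern* $\omega\in\mathcal A^{\mathbb Z}$, let $E(\omega)$ be the linear space of $v\in\mathcal G$ such that, for every $m$, the windows of $v$ and $h*v$ at $m$ lie in the two subspaces of $\omega_m$. Then $u\in E(\omega^0)$ for some pattern $\omega^0$. Writing $\tau$ for the left shift, we have $\tau E(\omega)=E(\tau\omega)$.

*Step 1: the spaces $E(\omega)$ have bounded dimension.* By (F), there is one constant $A$ such that all elements of all $E(\omega)$ are $A$-tame everywhere. By Lemma C.1, restriction to a fixed finite interval is injective on each $E(\omega)$. Hence $\dim E(\omega)\le r$, with $r$ independent of $\omega$. The same lemma shows that the closed set
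$$\Sigma=\{(\omega,v):v\in E(\omega),\ \rho_1(v)\le1\}\subset\mathcal A^{\mathbb Z}\times\mathcal G$$
is compact.

*Step 2: sums of two such spaces are tame.* Let $q=2r+1$. From now on, tameness refers to the parameters $(qR,\ qK+r,\ qK'+r)$. They satisfy the hypothesis of Lemma C.1, since $q(K+K')+2r<qR$.

Fix $\omega$ and let $\omega'$ vary. The windows of length $qR$ at $0$ of the elements of $E(\omega)+E(\omega')$ lie in finitely many subspaces of dimension at most $qK+r$. Those of their convolutions with $h$ lie in finitely many subspaces of dimension at most $qK'+r$. By (F), there is a least integer $c(\omega)\ge1$ such that, for every $\omega'$, all elements of $E(\omega)+E(\omega')$ are $c(\omega)$-tame at $0$.

The function $c$ is Borel. Indeed, for each integer $A\ge1$, the set $\{c>A\}$ is the projection onto the first coordinate of
$$\{(\omega,v,\omega',v')\in\Sigma\times\Sigma:\ v+v'\text{ is not }A\text{-tame at }0\}.$$
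This set is open in a compact metrizable space, so it and its projection are countable unions of compact sets.

*Step 3: a typical limit pattern.* The limit points of $\tau^k\omega^0$ as $k\to\infty$ form a nonempty, compact, shift-invariant set. Such a set carries an ergodic invariant probability measure $\mathbb P$ (Walters, 1982). Apply Birkhoff's theorem to $\tau$ and $\tau^{-1}$. We obtain a limit point $\omega$ such that, for every integer $A$, the set $\{m:c(\tau^m\omega)>A\}$ has density $\mathbb P(c>A)$.

These probabilities tend to zero as $A\to\infty$, so $C(m)=c(\tau^m\omega)$ satisfies (11). By shifting, every element of every $E(\omega)+E(\omega')$ is $C(m)$-tame at each $m$.

*Step 4: contradiction.* Choose $k_1<k_2<\cdots$ with $\tau^{k_j}\omega^0\to\omega$, and put $u_j=\tau^{k_j}u$. Distinct shifts of a nonzero $\ell^2$ sequence are linearly independent, because a nonzero trigonometric polynomial has finitely many zeros in a period. Hence $u_j\notin E(\omega)$ for all large $j$. Let $\tilde u_j$ be a point of $E(\omega)$ nearest to $u_j$ in the norm $\rho_1$, and set
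$$v_j=\frac{u_j-\tilde u_j}{\rho_1(u_j-\tilde u_j)}\in E(\omega)+E(\tau^{k_j}\omega^0).$$
Then $\rho_1(v_j)=1$, and $v_j$ is at distance $1$ from $E(\omega)$. By Step 3 and Lemma C.1, a subsequence converges in $\mathcal G$ to some $v$, which is also at distance $1$ from $E(\omega)$.

For each fixed $m$, however, the patterns $\tau^{k_j}\omega^0$ and $\omega$ eventually agree at $m$. From then on, $v_j$ satisfies the constraints $\omega_m$, and so does the limit $v$. Thus $v\in E(\omega)$, a contradiction. ∎

## Appendix D. Proofs of the Complementary Results

### D.1 Proof of Proposition 7

The map $\varphi$ is Lipschitz, and it is differentiable away from $0$. Indeed, each coordinate in (1) is smooth there, and the coordinates $j>J$ together have Lipschitz constant at most $(\sum_{j>J}jb_j)^{1/2}$, which tends to zero (Bietti and Mairal, 2019, proof of Lemma 1).

Suppose that $S=s_1\cdots s_n>p_1\cdots p_n$. Formula (2) also defines $\Phi_n$ on $S$-periodic inputs, and the outputs are then constant sequences. At a constant input $g\ne0$, all feature maps are constant and nonzero. The derivative of each kernel mapping is thus the same linear map at all positions, so it commutes with later patch extraction and pooling.

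It follows that the derivative of $\Phi_n$ at $g$ in a direction $ug$, with $u$ scalar and $S$-periodic, is a linear function of the output on $u$ of the network with $\varphi=\mathrm{id}$. That output consists of $p_1\cdots p_n<S$ numbers, so it vanishes for some $u\ne0$. For this $u$, the entries of $\Phi_n(g+\varepsilon ug)-\Phi_n(g)$ are $o(\varepsilon)$.

Now truncate both inputs to $[0,NS)$. Their representations differ from the periodic ones, truncated to $[0,N)$, by $O(1)$ in $\ell^2$, uniformly in $N$. This follows layer by layer from the Gaussian decay of the filters and the Lipschitz property. The truncated inputs are at distance of order $\varepsilon\sqrt N$, and their representations are at distance at most $o(\varepsilon)\sqrt N+O(1)$. Letting $N\to\infty$ and then $\varepsilon\to0$ rules out every $c>0$. ∎

### D.2 Proof of Proposition 8

We start with an observation. For a full kernel, if $x_1[i]=x'_1[i]$, then
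$$\sum_mh(is-m)\big(\psi(Px_0[m])-\psi(Px'_0[m])\big)=0\tag{12}$$
for every positively homogeneous real function $\psi$ with $|\psi(z)|\le\|z\|$. To see this, multiply (3) by the value of $\psi$ at the unit vector of $\ell$, and sum over $\ell$.

*Failure for $s>p^2/2$.* The set $p\mathbb Z\cup(p\mathbb Z+1)$ has at least $2Ms/p>Mp$ points in $[0,Ms)$. Take $Mp+1$ consecutive ones. The cofactor construction (10) gives an alternating sequence $u$ on these points such that $(h*u)(is+j)=0$ for $0\le i<M$ and $0\le j<p$. Its positive and negative parts give two inputs with the same $M$ samples, as in Theorem 2(a).

*Recovery for $s\le(p-1)^2/16$.* Suppose that $x_0\ne x'_0$ have the same $M$ samples. Let $l=\lfloor p/2\rfloor\ge3$. Let $z,z'$ be their windows of length $l$, indexed by $1,\dots,l$, that end at the first position where the signals differ.

Call $q\ge1$ a *period* of $z$ if $z_{i+q}=\eta z_i$ for some real $\eta$ and all $i\le l-q$. If $z$ and $z'$ had periods $q,q'<l/2$ with factors $\eta,\eta'$, then $z_l=\eta\eta'z_{l-q-q'}=z'_l$, which is false. So one of them, say $z$, has no period smaller than $l/2$. In particular $z\ne0$, and occurrences of positive multiples of $z$ in any one signal are at least $l/2$ apart.

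Let $\chi(y)=\|y\|$ if $y$ is a positive multiple of $z$, and $\chi(y)=0$ otherwise. Let $w[m]$ be the difference between the values of $\chi$ on the windows of $x_0$ and $x'_0$ at $m$. Then $w\ne0$. Since $z$ has a nonzero entry, the support of $w$ lies in $Ms$ consecutive integers. Its size is also at most
$$2\lceil2Ms/l\rceil\le M(4s/l+2)\le M(p-l+1),$$
where we used $4s\le\lfloor(p-1)^2/4\rfloor=l(p-l-1)$.

Apply (12) with $\psi$ equal to $\chi$ on each sub-window of the patch. We get $(h*w)(is+j)=0$ for $0\le i<M$ and $0\le j\le p-l$. These are at least $M\min(s,p-l+1)$ distinct zeros, so at least as many as the points of the support. By Lemma A.1, $w=0$, a contradiction. ∎

### D.3 Proof of Proposition 9

For the first claim, place the signals of Theorem 2 on the coordinate axis with the large stride. The Gaussian is a product over the axes, so each term in the proof of that theorem is only multiplied by a transverse factor.

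For the second claim, let the first axis have stride smaller than $p^2/2$, and call the lines of $\mathbb Z^d$ parallel to it *rows*. Suppose that two inputs have the same feature map. The proof of (12) applies on $\mathbb Z^d$ without change. Fix a unit vector $\xi$ and an output index $i$ on the first axis. For $m\in\mathbb Z^{d-1}$, define
$$y[m]=\big\langle\xi,\ \Phi_1(x_0[\cdot,m])[i]-\Phi_1(x'_0[\cdot,m])[i]\big\rangle,$$
where $\Phi_1$ is the one-dimensional layer. Then $y\in\ell^2(\mathbb Z^{d-1})$.

Use (12) with $\psi$ equal to $\langle\xi,\varphi(\cdot)\rangle$ on each row of the patch. The transverse strides are at most $p$, so the Gaussian convolution of $y$ vanishes on all of $\mathbb Z^{d-1}$. The sampled Gaussian has a positive Fourier transform, hence $y=0$. Corresponding rows therefore have the same one-dimensional representation, and they are equal by Theorem 6. ∎
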